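# How Fast Shallow Networks Converge in the Mean-Field Regime Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Chizat and Bach says that if gradient flow on an infinitely wide two-layer network converges, then its limit is a global minimizer. It gives no rate in time or in width. We supply both for ReLU networks with normalized hidden weights and a linear skip connection, for generic smooth targets on the sphere $\mathbb S^d$. (1) There is a positive loss threshold, determined by the target and the input density alone, below which the flow does not get trapped. (2) Whenever the mean-field flow converges, its loss is $O(t^{-1-1/(d+3)})$. (3) In that case, with probability tending to one, the network of width $N$ has loss $O\big((1/t+1/N)^{1+1/(d+3)}\big)$ at all times, which is better than the Monte Carlo rate in $N$. We use no noise or regularization, and no closeness of the parameters to a minimizer.

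**Keywords:** shallow neural networks; mean-field regime; Gram kernel; learning dynamics; entropy; convergence rate.

## 1. Introduction

The mean-field description of two-layer networks is one of the few frameworks in which training can be analyzed while the features move far from their initial values. Its central guarantee is qualitative [5]: for a sufficiently spread initialization, a convergent gradient flow can only converge to a global minimizer. Three basic questions are left open by this guarantee:

- how long it takes to reach a prescribed loss;
- how many neurons are needed to reach it;
- whether a small loss forces the parameters to converge.

The difficulty is that training changes the distribution of the neurons. By the time the loss is small, they may have formed clusters and almost left large parts of the parameter space. A comparison with the initial kernel is then unavailable. Moreover, the usual comparison between finite and infinite width deteriorates at least exponentially in time.

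We answer these questions for generic smooth targets by splitting into two cases according to the frequency of the residual. If the residual is small and has low frequency, the network must have neurons wherever the target needs them, and these neurons decrease the loss. If the residual has high frequency, the loss may decrease very slowly. However, the flow then expands volume in parameter space, and there is only limited room for expansion.

### 1.1 Literature review

The mean-field limit was studied in [5, 11], among other works. The conditional optimality theorem of [5] was extended in [13, 15]. These results give no rate, and [5, 15] also assume a Sard-type property of the limiting potential. Rates are known when noise is added [4, 12], for regularized problems with nondegenerate sparse minimizers [3], and for structured targets such as single-index models [9].

Three works are closest to ours.

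- Chizat, Colombo, Colombo and Fernández-Real [6] use the Sobolev structure of the ReLU kernel to prove polynomial convergence. Their theorem is local: it concerns a flow of nonnegative measures started from a Sobolev-regular density near the target. Their parametrization differs from ours, and their exponents improve with regularity. We allow signed weights and make no closeness or smoothness assumption on the distribution of neurons.
- Zhou, Ge and Jin [17] prove convergence below a width-independent loss threshold when the target is a network with finitely many separated neurons. Smooth targets with a continuum of neurons require a different mechanism.
- Glasgow and Bruna [7] obtain finite-width bounds that are uniform in time, assuming sufficiently fast decay of the mean-field loss. We assume no decay rate.

Several ideas used below come from earlier work. The spectrum of ReLU on the sphere is given in [1]. Zhang, Zhao, Zhong and Zhou [16] exchange derivatives in the parameters for derivatives in the input, to analyze the ReLU Gram kernel and the learning dynamics on Euclidean domains. Lemma 2.5 uses such an exchange on the sphere. Differentiating an entropy along the gradient flow of another functional is the flow interchange technique [10]. The entropy of the joint law of a deterministic particle system is used in [2] for Stein variational gradient descent.

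### 1.2 Contributions

- We show that below a fixed loss level, either the gradient is large or the flow expands volume (Theorem 2.6).
- We deduce a rate in time and width for every initialization with a bounded density, in terms of the time needed to reach that level (Theorem 3.1).
- We show that convergence of the mean-field flow is equivalent to polynomial decay of its loss, with no Sard-type assumption (Theorem 3.2). Width and time $O(\varepsilon^{-(d+3)/(d+4)})$ then suffice for loss $\varepsilon$ (Corollary 3.3).

We do not remove the convergence hypothesis of [5] in general. Proposition 3.6 verifies it in two regimes.

Section 2 proves the estimates for a fixed network. Section 3 applies them to the learning dynamics, and Section 4 discusses their scope.

## 2. Gram kernel and the landscape at small loss

Let $d\ge1$, and let $\mathbb S=\mathbb S^d\subset\mathbb R^{d+1}$ carry the uniform probability measure $dx$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are those of the sphere. We write $\|h\|$ for the $L^2(dx)$ norm, $\|h\|_{H^m}=\|(1-\Delta)^{m/2}h\|$, and $h_e$ for the even part of a function or measure. Set
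$$s=\frac{d+3}{2},\qquad k=d+3,\qquad \beta=\frac{k}{k+1}.$$

The inputs have a smooth positive density $p$, and $\langle h_1,h_2\rangle_p=\int h_1h_2\,p\,dx$. Let $\sigma(z)=\max(z,0)$. A network is specified by $v\in\mathbb R^{d+1}$ and a probability measure $\rho$ on $\mathbb R\times\mathbb S$ with finite second moment:
$$f(x)=v\cdot x+\int a\,\sigma(w\cdot x)\,d\rho(a,w).$$
A network of width $N$ has $\rho=\frac1N\sum_i\delta_{(a_i,w_i)}$. Define a signed measure $u$ and an operator $\mathcal T$ by
$$\int\psi\,du=\int a\,\psi(w)\,d\rho,\qquad \mathcal Tu(x)=\int\sigma(w\cdot x)\,du(w).$$
Functions are identified with measures through $dx$.

Since $\sigma(z)=(|z|+z)/2$, every network lies in the closed subspace $\mathcal V\subset L^2$ of sums of an even function and a linear function. We fix a smooth target $f^*\in\mathcal V$ and put
$$r=f-f^*,\qquad L=\tfrac12\langle r,r\rangle_p,\qquad \varphi=\mathcal T(pr),\qquad \ell=\int x\,r\,p\,dx .$$
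Note that $\varphi(w)=\varphi_e(w)+\ell\cdot w/2$.

Let $\kappa>0$ be the relative learning rate of the hidden layer. The three quantities that govern the dynamics are
$$D=|\ell|^2+\int\big(\varphi^2+\kappa a^2|\nabla\varphi|^2\big)d\rho,\qquad Q=\int a\,\Delta\varphi\,d\rho,$$
$$R=1+\kappa^{-1/2}+\Big(|v|^2+\int a^2d\rho\Big)^{1/2}.$$
We will see that $D$ is the rate of decrease of the loss, and that $-\kappa Q$ is the rate of volume expansion per neuron.

Throughout, $c$ and $C$ are positive constants that depend **only on $d$, $p$ and $f^*$**. Constants called $K$ may depend on further data.

### 2.1 Spectrum and regularity

**Lemma 2.1** ([1, Appendix D]). *The operator $\mathcal T$ acts on spherical harmonics of degree $j$ by a real scalar $\lambda_j$. For even $j$, we have $\lambda_j\ne0$ and $|\lambda_j|\asymp(1+j)^{-s}$.*

Thus $\mathcal T$ is self-adjoint and commutes with $\Delta$. On even distributions it is an isomorphism from $H^m$ to $H^{m+s}$ for every real $m$.

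**Lemma 2.2.** *For continuous $h$, we have $\mathcal Th\in C^2$, with*
$$\|\mathcal Th\|_{C^1}\le C\|h\|,\qquad \|\mathcal Th\|_{C^2}\le C\|h\|_\infty.$$
*The Gram kernel $G(w,w')=\int\sigma(w\cdot x)\sigma(w'\cdot x)p\,dx$ is $C^2$ on $\mathbb S\times\mathbb S$, and is smooth where $w'\ne\pm w$.*

*Proof.* Extend $\mathcal Th$ homogeneously to $\mathbb R^{d+1}\setminus\{0\}$. Its gradient is $\int_{w\cdot x>0}xh\,dx$. At $|w|=1$, its Hessian is a constant multiple of the average of $xx^\top h$ over $\mathbb S\cap w^\perp$. This proves the first assertion and the joint continuity of the pure second derivatives of $G$. The mixed derivative of $G$ is $\int_{w\cdot x>0,\,w'\cdot x>0}xx^\top p\,dx$, which is also continuous.

By homogeneity,
$$G(w,w')=\int_{\mathbb R^{d+1}}\sigma(w\cdot z)\sigma(w'\cdot z)P(z)\,dz$$
for some smooth compactly supported $P$. Near a linearly independent pair, make a linear change of variables, depending smoothly on $(w,w')$, whose first two coordinates are $w\cdot z$ and $w'\cdot z$. The parameters then occur only in smooth factors. ∎

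**Definition 2.3.** Let $g$ be the smooth even function with $\mathcal Tg=f^*_e$. The target is *nondegenerate* if $g^2+|\nabla g|^2>0$ everywhere.

The function $g$ may change sign. Nondegeneracy is an open condition. It is also dense: by Sard's theorem, for any smooth $f^*\in\mathcal V$, the target $f^*+b$ is nondegenerate for almost every $b\in\mathbb R$. **From now on the target is assumed to be nondegenerate.**

### 2.2 Low frequencies

The next lemma shows that the gradient controls every smooth component of the residual, up to a quadratic error. It makes no assumption on where the neurons are.

**Lemma 2.4.** *For every network and every smooth $\xi\in\mathcal V$,*
$$|\langle\xi,r\rangle_p|\le C\|\xi\|_{H^k}\big(R\sqrt D+\|r\|\,\|r\|_{H^1}\big).$$

*Proof.* By Lemma 2.1, we can write $\xi=\mathcal T\zeta+b\cdot x$ with $\zeta$ even and $\|\zeta\|_{H^s}+|b|\le C\|\xi\|_{H^k}$. Then
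$$\langle\xi,r\rangle_p=\int\zeta\varphi_e\,dx+b\cdot\ell,\qquad |\ell|\le\sqrt D .$$
Put $W=g^2+|\nabla g|^2$ and
$$X=-\frac{\zeta\nabla g}{W},\qquad Y=\frac{\zeta g}{W}+\operatorname{div}X,\qquad \psi=X\cdot\nabla\varphi_e+Y\varphi_e .$$
The function $\psi$ is even, and $gY-\operatorname{div}(gX)=\zeta$. Integration by parts gives
$$\int\zeta\varphi_e\,dx=\int\psi g\,dx=\int\psi\,du-\int\psi\,d(u_e-g).\tag{2.1}$$

Since $s-1>d/2$, the space $H^{s-1}$ is an algebra that embeds in $C^0$. Also $\|\varphi_e\|_{H^s}\le C\|r\|$ by Lemma 2.1. Hence
$$\|X\|_\infty+\|Y\|_\infty\le C\|\zeta\|_{H^s},\qquad \|\psi\|_{H^{s-1}}\le C\|\zeta\|_{H^s}\|r\|.$$

For the first term on the right of (2.1), the Cauchy–Schwarz inequality gives
$$\Big|\int\psi\,du\Big|\le C\|\zeta\|_{H^s}\int|a|\big(|\nabla\varphi|+|\varphi|+|\ell|\big)d\rho\le C\|\zeta\|_{H^s}R\sqrt D .$$
For the second term, $\mathcal T(u_e-g)=r_e$, so $\|u_e-g\|_{H^{1-s}}\le C\|r\|_{H^1}$. By duality, this term is at most $C\|\zeta\|_{H^s}\|r\|\|r\|_{H^1}$ in absolute value. ∎

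### 2.3 High frequencies

**Lemma 2.5.** *For every network,*
$$Q=-\int\nabla r\cdot\nabla(pr)\,dx+\langle\Delta f^*,r\rangle_p+d\,(v\cdot\ell).\tag{2.2}$$

*Proof.* For smooth $h$, Lemma 2.1 gives
$$\int\Delta\mathcal Th\,du=\int(\mathcal Tu)\,\Delta h\,dx=-\int\nabla\mathcal Tu\cdot\nabla h\,dx .$$
The functions $\mathcal Tu$ and $pr$ are Lipschitz. Approximate $pr$ by smooth functions, both uniformly and in $H^1$. By Lemma 2.2, the two outer expressions remain equal for $h=pr$. Now substitute $\mathcal Tu=r+f^*-v\cdot x$, integrate the smooth terms by parts, and use $\Delta(v\cdot x)=-d\,(v\cdot x)$. ∎

Because $p$ is bounded below and $\nabla p$ is bounded, (2.2) implies
$$Q\le-c\|r\|_{H^1}^2+C\|r\|^2+\langle\Delta f^*,r\rangle_p+CR\sqrt D.\tag{2.3}$$
In particular, every network satisfies
$$Q\le C(1+L+R\sqrt D).\tag{2.4}$$
The term $\langle\Delta f^*,r\rangle_p$ is linear in $r$ and could dominate the negative quadratic term. Lemma 2.4 prevents this.

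**Theorem 2.6.** *There is $L_0=L_0(d,p,f^*)>0$ such that every network with $0<L\le L_0$ satisfies*
$$Q\le-c\|r\|_{H^1}^2+CR\sqrt D,\tag{2.5}$$
$$L^\beta\le C\big(\|r\|_{H^1}^2+R^2D/L\big).\tag{2.6}$$

*Proof.* Let $\Lambda=\|r\|_{H^1}/\|r\|$ and $C_0=2\max p/\min p$. Let $\xi\in\mathcal V$ be the projection of $r$ onto the harmonics on which $(1-\Delta)^{1/2}\le C_0\Lambda$. Then $\|r-\xi\|\le\|r\|/C_0$, and therefore
$$\langle\xi,r\rangle_p\ge c\|r\|^2,\qquad \|\xi\|_{H^k}\le C\Lambda^k\|r\|.$$
Lemma 2.4 yields
$$\|r\|\le C_1\Lambda^kR\sqrt D+C_1\Lambda^{k+1}\|r\|^2.$$
Consequently,
$$C_1\Lambda^{k+1}\|r\|\le\tfrac12\quad\Longrightarrow\quad\|r\|\le2C_1\Lambda^kR\sqrt D.\tag{2.7}$$

Recall that $L\asymp\|r\|^2$. If the hypothesis of (2.7) holds, then $R^2D/L\ge c\Lambda^{-2k}\ge cL^\beta$. If it fails, then $\|r\|_{H^1}^2=\Lambda^2\|r\|^2\ge cL^\beta$. This proves (2.6).

Next apply Lemma 2.4 to $\xi=\Delta f^*\in\mathcal V$. With (2.3) and Young's inequality, we obtain
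$$Q\le-c_2\|r\|_{H^1}^2+C_2\|r\|^2+CR\sqrt D .$$
If $\Lambda^2\ge2C_2/c_2$, the first term absorbs the second. Otherwise $\Lambda$ is bounded. For $L_0$ small enough, (2.7) then applies and gives $\|r\|^2\le\|r\|\le CR\sqrt D$. In both cases (2.5) follows. ∎

**Remark 2.7.** At a stationary network with $0<L\le L_0$, inequality (2.5) gives $Q<0$. Some neuron therefore has a direction in which $a\nabla^2\varphi$ is negative. Splitting it in that direction, as in [8], lowers the loss.

## 3. Learning dynamics

We study gradient flow on the population loss in the mean-field time scale:
$$\dot a=-\varphi(w),\qquad \dot w=-\kappa a\nabla\varphi(w),\qquad \dot v=-\ell.\tag{3.1}$$
The *standard initialization* draws the neurons independently from $\rho_0=\mathcal N(0,\tau^2)\otimes dx$ and, independently, $v(0)$ from $\mathcal N(0,I/N)$. The constants $\tau,\kappa>0$ are arbitrary. The *mean-field flow*, also denoted by $N=\infty$, transports $\rho_0$ along (3.1), starting from $v(0)=0$. Its construction is given in Appendix A.

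For finite or infinite $N$, we have $\dot L=-D$. The pair $(v,a)$ moves with speed at most $\sqrt D$ in mean square, so for $t\ge t'$,
$$|R(t)-R(t')|\le\int_{t'}^t\sqrt D\le\sqrt{(t-t')L(t')}.\tag{3.2}$$

**Theorem 3.1.** *There is $L_*=L_*(d,p,f^*)>0$ with the following property. Suppose the initial parameters of a network of width $N$ have a joint density bounded by $B^N$. Let $t_*$ be the first time at which $L\le L_*$. With probability at least $1-e^{-N}$,*
$$L(t)\le K\left(\frac{1+t_*}{\min\{t,N\}}\right)^{1+\frac1{d+3}}\qquad\text{for all }t>0.\tag{3.3}$$
*Here $K$ depends only on $d,p,f^*,\kappa,B$ and an upper bound for $R(0)$.*

*For the mean-field flow, (3.3) holds deterministically with $N=\infty$, and $t_*<\infty$ implies $\int_0^\infty\sqrt D\,dt<\infty$.*

The threshold does not depend on the width, the initialization or $\kappa$.

**Theorem 3.2.** *For the mean-field flow, the following are equivalent:*

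1. *$\rho_t$ converges in the Wasserstein distance $W_2$ and $v(t)$ converges;*
2. *$f_t$ has a limit in $L^2$;*
3. *$L(t)<L_*$ for some $t$;*
4. *$L(t)=O(t^{-1-1/(d+3)})$.*

**Corollary 3.3.** *Suppose these conditions hold, and let $L_N$ be the loss at width $N$ under the standard initialization. There is $K$, independent of $N$ and $t$, such that*
$$\mathbb P\left[L_N(t)\le K\Big(\frac1t+\frac1N\Big)^{1+\frac1{d+3}}\ \text{for all }t>0\right]\longrightarrow1\qquad(N\to\infty).$$

The proofs begin with a bound on the total expansion of volume.

### 3.1 Volume in parameter space

**Lemma 3.4.** *Under the density assumption of Theorem 3.1, with probability at least $1-e^{-N}$, every integer $n\ge1$ satisfies*
$$-\int_0^nQ\,dt\le K_0R(n)+\frac4N\int_0^nR^2\,dt,\tag{3.4}$$
*where $K_0=K_0(d,\kappa,B)$. For the mean-field flow, (3.4) holds without the last term, with $B$ a bound for the density of $\rho_0$.*

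*Proof.* Let $\theta$ collect all parameters, and write (3.1) as $\dot\theta=F(\theta)$. By Lemma 2.2, $F$ is $C^1$, and by (3.2) its flow exists for all positive times. Taking into account that $\varphi$ depends on every neuron, we find
$$-\operatorname{div}F=N\kappa Q+\frac1N\sum_{i=1}^N\Big(G(w_i,w_i)+\kappa a_i^2\int|\nabla_w\sigma(w_i\cdot x)|^2p\,dx\Big)+1 .$$
The final $1$ comes from $v$. The right side is at most $N\kappa Q+2+\kappa R^2$. By Liouville's formula, the Jacobian determinant $J_n$ of the time-$n$ flow map satisfies
$$-N\kappa\int_0^nQ\,dt\le\log J_n+\int_0^n(2+\kappa R^2)\,dt.\tag{3.5}$$

Consider the probability density $q(\theta)=c_de^{-|v|}\prod_i\frac12e^{-|a_i|}$. The flow map is injective, so a change of variables gives
$$\mathbb E\,[q(\theta(n))J_n]\le B^N.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-N}$ we have $q(\theta(n))J_n\le B^Ne^{N+n}$ for every $n\ge1$.

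Since $R\ge1$, $|v|\le R$ and $\sum_i|a_i|\le NR$, this gives $\log J_n\le n+K(d,B)\,NR(n)$. Insert this in (3.5), divide by $N\kappa$, and use $1/\kappa\le R^2$. We obtain (3.4).

For the mean-field flow, let $J_n$ be the Jacobian of the flow of a single neuron on $\mathbb R\times\mathbb S$. Liouville's formula and a change of variables give
$$\int\log J_n\,d\rho_0=-\kappa\int_0^nQ\,dt,\qquad \int\tfrac12e^{-|a(n)|}J_n\,d\rho_0\le B.$$
Jensen's inequality then yields $-\kappa\int_0^nQ\,dt\le\log(2B)+R(n)$. ∎

### 3.2 Convergence below the threshold

*Proof of Theorem 3.1.* We work on the event of Lemma 3.4. The value $L_*\le\min\{L_0,1\}$ is chosen in Step 2. Since $L(t)\le L(0)\le CR(0)^2$, we may assume that $t_*$ is finite and $t_*\le N$.

By (2.4) and (3.2), there is $K_1$, with the dependence allowed for $K$, such that $A=K_1\sqrt{1+t_*}$ satisfies
$$A\ge K_0,\qquad \sup_{t\le t_*}R(t)\le A,\qquad \int_0^{t_*}Q\,dt\le A^2 .$$
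In particular $A\ge1$. Let $t_1$ be the supremum of the times $t\in[t_*,t_*+N]$ for which $\int_{t_*}^t\sqrt D\le A$.

**Step 1: the integral of $\|r\|_{H^1}^2$ is bounded.** Take a finite $t\in[t_*,t_1]$ and set $n=\lfloor t\rfloor+1$. By (3.2), $\int_{t_*}^n\sqrt D\le2A$, and $R\le3A$ on $[0,n]$. Also $n\le3N$. Lemma 3.4 therefore gives
$$-\int_{t_*}^nQ\,dt\le A^2-\int_0^nQ\,dt\le CA^2.$$
Integrate (2.5) over $[t_*,n]$, noting that it is trivial when $L=0$. Since $\int_{t_*}^nR\sqrt D\le6A^2$, we conclude that
$$\int_{t_*}^{t_1}\|r\|_{H^1}^2\,dt\le CA^2.\tag{3.6}$$

**Step 2: the path is short.** For $j\ge0$, let $\varepsilon_j=2^{-j}L_*$ and
$$I_j=\{t\in[t_*,t_1]:\ \varepsilon_j/2<L(t)\le\varepsilon_j\}.$$
Since $\dot L=-D$, each $I_j$ is an interval, with $\int_{I_j}D\le\varepsilon_j$ and $\int_{I_j}D/L\le\log2$. Integrating (2.6) over $I_j$ and using (3.6), we get
$$|I_j|\le CA^2\varepsilon_j^{-\beta}.\tag{3.7}$$
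We have $D=0$ whenever $L=0$. Hence
$$\int_{t_*}^{t_1}\sqrt D\,dt\le\sum_{j\ge0}\sqrt{|I_j|\varepsilon_j}\le C_3AL_*^{(1-\beta)/2}.$$
The constant $C_3$ depends only on $d,p,f^*$. Choose $L_*$ so that $C_3L_*^{(1-\beta)/2}\le\frac12$. The integral is then at most $A/2$, and continuity forces $t_1=t_*+N$. For $N=\infty$, this also proves that $\sqrt D$ is integrable.

**Step 3: the rate.** If $t\in I_j$, summing (3.7) over the indices up to $j$ gives $t-t_*\le CA^2L(t)^{-\beta}$. Since $L$ is nonincreasing,
$$L(t)\le\left(\frac{CA^2}{\min\{t-t_*,N\}}\right)^{1/\beta}\qquad\text{for all }t>t_* .$$
As $1/\beta=1+1/(d+3)$, this proves (3.3) for $t>2t_*$. For $t\le2t_*$, it follows from $L(t)\le L(0)$. ∎

### 3.3 Reaching the threshold

The next proof follows the escape argument of Chizat and Bach [5]. The additional point is that the limiting potential is smooth wherever it is nonzero, so the Sard property need not be assumed.

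**Proposition 3.5.** *If the mean-field predictor $f_t$ converges in $L^2$, then its limit is $f^*$.*

*Proof.* Let $r_\infty\in\mathcal V$ be the limiting residual. By Lemma 2.2, $\varphi_t$ converges in $C^1$ to $\varphi_\infty=\mathcal T(pr_\infty)$.

Since $D$ is integrable, there are times $t_n\to\infty$ with $t_nD(t_n)\to0$. By (3.2), $R\sqrt D\to0$ along these times. In particular the limit of $\ell$ is zero, so $\varphi_\infty$ is even. If $\varphi_\infty\equiv0$, then $pr_\infty$ is orthogonal to $\mathcal V$ by Lemma 2.1, and hence $r_\infty=0$. Suppose instead that $U=\{\varphi_\infty\ne0\}$ is nonempty.

We first show that $\varphi_\infty$ is smooth on $U$. Fix $w_0\in U$. Let $\chi$ be a smooth even cutoff, compactly supported in $U$ and equal to $1$ near $\pm w_0$. At time $t_n$,
$$\varphi(w)=\int G(w,\cdot)\,\chi\,du_e+\int G(w,\cdot)(1-\chi)\,du_e+\mathcal T\big(p(f-f_e-f^*)\big)(w).$$
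We consider the three terms in turn.

- The first tends to zero uniformly. Indeed, $\int|a||\varphi|\,d\rho\le R\sqrt D\to0$, while $|\varphi|$ is eventually bounded below on the support of $\chi$.
- Every derivative of the second is bounded near $w_0$, uniformly in $n$. Its kernel is smooth there by Lemma 2.2, and $u_e=\mathcal T^{-1}f_e$ is bounded in $H^{-s}$.
- Every derivative of the third is bounded, because $f-f_e$ is linear with bounded coefficients.

Thus $\varphi_\infty$ is smooth on $U$.

Assume that $\min\varphi_\infty<0$. The other case is the same with the signs of $a$ and $\varphi$ reversed. By Sard's theorem, there is a regular value $-b\in(\min\varphi_\infty,0)$. Put $\Omega=\{\varphi_\infty<-b\}$. For all $t$ beyond some $t_0$,
$$\varphi_t\le-b/2\ \text{ on }\overline\Omega,\qquad \nabla\varphi_t\cdot\nabla\varphi_\infty>0\ \text{ on }\partial\Omega .$$
By (3.1), the open set $\{a>0,\ w\in\Omega\}$ is forward invariant after time $t_0$.

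This set has $\rho_{t_0}$-mass $m>0$, because $\rho_0$ has full support and the flow of a neuron is a homeomorphism of $\mathbb R\times\mathbb S$. Therefore $D(t)\ge mb^2/4$ for all $t\ge t_0$. This contradicts the integrability of $D$. ∎

*Proof of Theorem 3.2.* The inequality
$$|a\sigma(w\cdot x)-a'\sigma(w'\cdot x)|\le|a-a'|+|a|\,|w-w'|$$
shows that (1) implies (2). Proposition 3.5 shows that (2) implies (3). Theorem 3.1 shows that (3) implies (4), and the converse is immediate.

Finally, under (3), Theorem 3.1 gives $\int_0^\infty\sqrt D<\infty$. The curve $(\rho_t,v(t))$ has speed at most $\max\{1,\sqrt\kappa\}\sqrt D$. It thus has finite length in a complete metric space, which gives (1). ∎

*Proof of Corollary 3.3.* Fix $t_0$ with $L(t_0)<L_*$ for the mean-field flow. By Lemma A.1, $L_N(t_0)<L_*$ with probability tending to one. The initial value of $R$ converges in probability to $1+\kappa^{-1/2}+\tau$. The standard initialization has density at most $B^N$ for some $B=B(d,\tau)$. Now apply Theorem 3.1 with $t_*\le t_0$. ∎

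The two flows are compared only up to the fixed time $t_0$. This is why no exponential dependence on the training time appears.

### 3.4 Two unconditional cases

**Proposition 3.6.** *The conditions of Theorem 3.2 hold in each of the following cases.*

*(a) The target is any nondegenerate one, and $0<\kappa\le\kappa_0(d,p,f^*,\tau)$.*

*(b) We have $p\equiv1$ and $f^*=1+\delta h$, where $h\in\mathcal V$ is smooth and $|\delta|\le\delta_0(d,h)$. Here $\kappa$ and $\tau$ are arbitrary.*

*Proof.* (a) For $\kappa=0$ the hidden weights stay uniform, so $\dot r=-\mathcal Ar$ with $\mathcal Ar=\mathcal T\varphi+\ell\cdot x$. The operator $\mathcal A$ is bounded and self-adjoint on $(\mathcal V,\langle\cdot,\cdot\rangle_p)$. Moreover,
$$\langle\mathcal Ar,r\rangle_p=\|\varphi\|^2+|\ell|^2>0\qquad\text{for }r\neq0.$$
By the spectral theorem, $L(t_0)<L_*$ for some $t_0$. By Lemma A.1, this inequality persists for small $\kappa>0$. Recall that $L_*$ does not depend on $\kappa$.

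(b) For small $\delta$, the function $g$ is a small smooth perturbation of a positive constant. The target is therefore nondegenerate, and the constant in Lemma 2.4 is uniform in $\delta$. From (2.2),
$$Q\le-\|\nabla r\|^2+C|\delta|\,\|r\|_{H^1}^2+CR\sqrt D .$$
Let $\bar r$ be the mean of $r$. The Poincaré inequality gives $|\varphi-\lambda_0\bar r|\le\|r-\bar r\|\le\|\nabla r\|$ everywhere. Since $D\ge\int\varphi^2d\rho$, we obtain $\|r\|_{H^1}^2\le C(\|\nabla r\|^2+D)$. For small $\delta$, it follows that
$$cL\le-Q+C(R\sqrt D+D).$$
Integrability of $D$ gives $\int_0^n\sqrt D=o(\sqrt n)$, and hence $\sup_{t\le n}R(t)=o(\sqrt n)$. Integrating the last display and using Lemma 3.4, we get $nL(n)=o(n)$. Thus $L\to0$. ∎

## 4. Further discussions

By homogeneity, our setting includes centered Gaussian inputs with any nonsingular covariance and positively homogeneous targets. If $p$ and $f^*$ are even, symmetry gives $v(t)\equiv0$ in the mean-field flow. Theorem 3.2 then applies to ReLU networks without a skip connection.

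Three limitations remain. First, we give no general bound on the time needed to reach $L_*$, and our constants depend on the dimension. The results describe the dependence on accuracy for a fixed learning problem.

Second, we do not claim that the exponent $1+1/(d+3)$ is sharp. For comparison, the optimal approximation exponent for the squared loss on the ReLU variation ball is $1+3/d$ [14].

Third, the normalization of the hidden weights matters. It makes the same signed measure $u$ determine both the predictor and the change of volume. For unnormalized weights these are two different measures, and another argument would be needed.

## A. The mean-field limit on bounded time intervals

The following coupling argument is standard (compare [11]). We include it because the initial output weights are unbounded.

**Lemma A.1.** *For every $\kappa\ge0$, the mean-field flow exists for all times and is unique. For fixed $t_0$, its loss $L(t_0)$ is continuous in $\kappa$. Under the standard initialization, $L_N(t_0)\to L(t_0)$ in probability.*

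*Proof.* Let $h\in C([0,t_0]\times\mathbb S)$ satisfy $|h|\le M$. Solve (3.1) with $h_t$ in place of the residual, and write
$$Z^h_t(x)=a^h(t)\,\sigma(w^h(t)\cdot x).$$
We have $|a^h(t)|\le|a(0)|+Mt_0$. By Lemma 2.2, the vector field for $w$ has Lipschitz constant at most $K(1+|a(0)|)$. For two such functions $h,h'$ and the same initial neuron, Grönwall's inequality gives
$$\|Z^h_t-Z^{h'}_t\|_\infty\le Ke^{K|a(0)|}\int_0^t\|h_{t'}-h'_{t'}\|_\infty\,dt'.\tag{A.1}$$
Here $K$ depends on $d$, $p$, $M$, $t_0$ and an upper bound for $\kappa$. The difference of the skip connections is bounded by the same integral. If the two flows use different rates $\kappa,\kappa'$, the right side of (A.1) gains the term $Ke^{K|a(0)|}|\kappa-\kappa'|$.

Since $e^{K|a|}$ is $\rho_0$-integrable, the map
$$h\mapsto v^h\cdot x+\int Z^h\,d\rho_0-f^*$$
is a contraction on short time intervals. This gives local existence and uniqueness. The identity $\dot L=-D$ gives
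$$\Big(|v|^2+\int a^2d\rho_t\Big)^{1/2}\le\tau+\sqrt{tL(0)}.$$
Hence $\|r_t\|_\infty$ is bounded on bounded intervals, uniformly in $\kappa$, and the solution is global. Continuity in $\kappa$ follows from Grönwall's inequality.

With probability tending to one, the residual at width $N$ also obeys a fixed bound $M$ on $[0,t_0]$. Drive the same initial neurons by the mean-field residual $r$. The resulting functions $Z^r_{i}$ are independent, identically distributed and integrable elements of $C([0,t_0]\times\mathbb S)$. By the law of large numbers in this space,
$$e_N=|v^N(0)|+\sup_{t\le t_0}\Big\|\frac1N\sum_iZ^r_{i,t}-\int Z^r_t\,d\rho_0\Big\|_\infty\longrightarrow0$$
in probability. By (A.1),
$$\|f^N_t-f_t\|_\infty\le e_N+\Big(1+\frac KN\sum_ie^{K|a_i(0)|}\Big)\int_0^t\|f^N_{t'}-f_{t'}\|_\infty\,dt'.$$
The factor in parentheses is bounded in probability. A final application of Grönwall's inequality proves the claim. ∎
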